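# Calm Losses with Many Classes: When Is ℓ₁ Probability Recovery Dimension-Free?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calm losses are typically improper, yet an inverse link turns their population minimizers into true class probabilities. In this paper, we ask how much data this recovery takes as the number of classes $d$ grows. We study the worst-case expected $\ell_1$ error of empirical risk minimization with $n$ examples over $N\le 2^n$ predictors, one of which is optimal. For a calm loss with the same partial loss $\lambda$ for every class, we prove that the error vanishes uniformly in $d$ if and only if $\log|r\lambda'(r)|$ is a bounded and uniformly continuous function of $\log r$ near $r=0$. A link thus removes the classical uniqueness of the log loss, but not the need for a logarithmic singularity. We also characterize the calm losses that match the rate of maximum likelihood uniformly in $d$. The focal loss does so, whereas the generalized cross-entropy loss with parameter $\gamma\in(0,1)$ needs a sample size of order $d^{\gamma/(1-\gamma)}\log N$ for a small fixed error. These results rest on a formula for the error of every continuous, regular, strictly proper composite loss, which is tight up to constants independent of both the loss and $d$.

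## 1 INTRODUCTION

A loss function decides both what a learner estimates and how quickly the estimate improves. In class probability estimation, the first matter is settled by strict properness, which makes the true probability the only risk minimizer (Savage, 1971). With many classes, one also likes the loss to be *separable*, that is, to read only the output assigned to the observed class. The two wishes leave almost no choice. For three or more classes, the only smooth loss with both properties is the log loss, up to scaling and additive constants (Bernardo, 1979).

Practitioners nevertheless use other separable losses, such as the focal loss (Lin et al., 2017) and the generalized cross-entropy (GCE) loss (Zhang and Sabuncu, 2018). Charoenphakdee et al. (2021) found a map that converts the minimizer of the focal loss into the true probability. Bao and Charoenphakdee (2025) showed that such a map exists for every *calm* loss, which makes all of them strictly proper composite in the sense of Williamson et al. (2016). At the population level, the log loss is therefore one of infinitely many valid choices. Does this freedom survive when the sample is finite and the classes are many?

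Earlier work supplies parts of an upper bound. Bao and Takatsu (2025) bound the probability error by the regret through the modulus of convexity of the Bayes risk. Mey and Loog (2021) turn excess-risk bounds into probability guarantees for two classes, and van Erven et al. (2015) derive excess-risk bounds from relaxations of mixability. Closest in purpose are Haghtalab et al. (2019), who bound the sample size with which separable losses rank the truth above a competitor on a large domain. They use no link and require the competitor to be calibrated. None of these results identifies the losses whose sample size must grow with the number of classes.

In this article, we answer the question for the worst-case $\ell_1$ error of empirical risk minimization (ERM) over well-specified finite classes. After the preliminaries in Section 2, Section 3 determines this error up to universal constants for every continuous, regular, strictly proper composite loss (Theorem 4). Because the constants do not involve $d$, we can deduce our main result (Theorem 5). For a calm loss with a common partial loss, it gives necessary and sufficient conditions for a dimension-free sample size, and for the dimension-free rate of maximum likelihood. No bounded partial loss meets either condition. Section 4 computes the rates of familiar losses, and Section 5 presents the two lemmas that keep the constants free of $d$. All proofs are in Appendix A.

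## 2 BACKGROUND

Let $\triangle^d$ be the probability simplex on $d\ge2$ classes, with vertices $\mathbf e_y$. The norm $\|\cdot\|$ is the $\ell_1$ norm, $\log$ is the natural logarithm, and $0\cdot\infty=0$. We write $\lesssim$ and $\asymp$ for inequality and equality up to positive factors that may depend on the partial loss $\lambda$ below, but never on $d$, $n$, or $N$.

**Proper composite loss.** For $\boldsymbol\ell:\triangle^d\to[0,\infty]^d$, the conditional risk, Bayes risk, and regret are
$$L(\mathbf p,\mathbf q)=\sum_y p_y\ell_y(\mathbf q),\qquad \underline L(\mathbf p)=\inf_{\mathbf q}L(\mathbf p,\mathbf q),\qquad R(\mathbf p,\mathbf q)=L(\mathbf p,\mathbf q)-\underline L(\mathbf p).$$
The loss is *strictly proper* if $R(\mathbf p,\mathbf q)=0$ exactly when $\mathbf p=\mathbf q$. It is *regular* if $\ell_y(\mathbf q)<\infty$ whenever $q_y>0$. Training uses a loss $\boldsymbol\lambda$ on a report space $\mathcal R$.

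**Assumption 1.** *We have $\boldsymbol\lambda=\boldsymbol\ell\circ\boldsymbol\Psi$, where $\boldsymbol\Psi:\mathcal R\to\triangle^d$ is a bijection and $\boldsymbol\ell:\triangle^d\to[0,\infty]^d$ is continuous, regular, and strictly proper.*

**Calm loss.** Our main objects are the following losses, each defined for all $d$ at once.

**Assumption 2.** *We have $\mathcal R=\triangle^d$ and $\lambda_y(\mathbf r)=\lambda(r_y)$ for one continuous $\lambda:[0,1]\to[0,\infty]$ that depends on neither $y$ nor $d$. It is calm: on $(0,1)$ it is $C^2$ with $\lambda'<0<\lambda''$, and $\lambda'(r)\to-\infty$ as $r\downarrow0$.*

Put $g=-1/\lambda'$ and $g(0)=0$. Then $g$ is increasing, with $g'=g^2\lambda''$. The next statement is due to Bao and Charoenphakdee (2025, Theorems 10 and 11). We include a short proof because we reuse an identity from it.

**Proposition 1.** *Assumption 2 implies Assumption 1, with $\boldsymbol\Psi(\mathbf e_y)=\mathbf e_y$ and otherwise*
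$$\Psi_y(\mathbf r)=\frac{g(r_y)}{G(\mathbf r)},\qquad G(\mathbf r)=\sum_i g(r_i).$$

**Learning problem.** Let $(X,Y)$ have conditional class probabilities $\mathbf p(X)$. A class $\mathcal F$ of measurable $\mathcal R$-valued predictors is *well-specified* if it contains $\boldsymbol\Psi^{-1}\circ\mathbf p$. Given $n$ independent examples, ERM returns a minimizer $\hat f\in\mathcal F$ of $\sum_i\lambda_{Y_i}(f(X_i))$.

**Definition 2.** *The worst-case recovery error is*
$$\mathcal E_d(n,N)=\sup\ \mathbb E\,\big\|\boldsymbol\Psi(\hat f(X))-\mathbf p(X)\big\|,$$
*where $X$ is independent of the sample. The supremum ranges over all distributions, well-specified classes with $|\mathcal F|\le N$, and tie-breaking rules.*

Throughout, $2\le N\le2^n$ and
$$t=\frac{\log_2N}{n}\in[1/n,\,1].$$

**Remark 1** (Other links). Replacing $\boldsymbol\Psi$ by another fixed map $\boldsymbol\Psi'$ improves the error by at most a factor of two. Indeed, one-element classes show that the worst-case error of $\boldsymbol\Psi'$ is at least $\sup_{\mathbf r}\|\boldsymbol\Psi'(\mathbf r)-\boldsymbol\Psi(\mathbf r)\|$, and the triangle inequality does the rest. Our lower bounds therefore hold for every link.

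## 3 SAMPLE SIZE OF PROBABILITY RECOVERY

### 3.1 Two Moduli of the Bayes Risk

The midpoint Jensen gap is
$$J(\mathbf p,\mathbf q)=\underline L\Big(\frac{\mathbf p+\mathbf q}2\Big)-\frac{\underline L(\mathbf p)+\underline L(\mathbf q)}2 .$$
For the log loss, $\underline L$ is the Shannon entropy $S$, and the gap is the Jensen–Shannon divergence, which we denote by $J_{\log}$.

**Definition 3.** *With maxima taken over $\mathbf p,\mathbf q\in\triangle^d$, let*
$$\sigma_d(t)=\max\frac{J(\mathbf p,\mathbf q)}{\max\{1,\,J_{\log}(\mathbf p,\mathbf q)/t\}},\qquad \rho_d(s)=\max\big\{\|\mathbf p-\mathbf q\|:J(\mathbf p,\mathbf q)\le s\big\},$$
*and $\varepsilon_d(t)=\rho_d(\sigma_d(t))$.*

The function $\rho_d$ inverts the modulus of convexity used by Bao and Takatsu (2025). It measures how different two probabilities can be while the loss barely separates them. The function $\sigma_d$ is in the spirit of the Hellinger modulus of Donoho and Liu (1991). It measures how strongly the loss reacts to differences that the sample can barely detect.

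### 3.2 Error of a General Composite Loss

**Theorem 4.** *There is a universal constant $c>0$ such that, for all $d\ge2$, all losses satisfying Assumption 1, and all $2\le N\le 2^n$,*
$$c\,\varepsilon_d(t)\le\mathcal E_d(n,N)\le7\,\varepsilon_d(t).$$
*Moreover, $\varepsilon_d(t)\ge2\sqrt t$.*

The theorem needs no separability or boundedness. The lower bound exploits the fact that the two moduli may be attained in unrelated parts of the simplex. On some inputs, a competitor gains empirical risk of order $\sigma_d(t)$ by chance. On another input, it spends that gain on a probability error of order $\rho_d(\sigma_d(t))$. Haghtalab et al. (2019) use a construction of this kind for the linear loss.

### 3.3 Dimension-Free Calm Losses

For a calm loss, define
$$w(r)=-r\lambda'(r)=r/g(r).$$
This is the factor by which the loss rescales the gradient of the log loss. The classical uniqueness theorem says that, for $d\ge 3$, the loss is proper only if $w$ is constant. Our main result is its statistical counterpart.

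**Theorem 5.** *Let the loss satisfy Assumption 2.*

**(i)** *The following are equivalent.*

- *$\sup_d\mathcal E_d(n,2)\to0$ as $n\to\infty$.*
- *$\sup_d\mathcal E_d(n,N)\to0$ whenever $(\log N)/n\to0$.*
- *The function $s\mapsto\log w(e^s)$ is bounded and uniformly continuous on $(-\infty,-\log2]$.*

*If this function is unbounded, then $\sup_d\mathcal E_d(n,2)\ge2c$ for every $n$.*

**(ii)** *The following are equivalent.*

- *$\mathcal E_d(n,2)\lesssim n^{-1/2}$ for all $d$ and $n$.*
- *$\mathcal E_d(n,N)\lesssim\sqrt{(\log N)/n}$ for all $d$ and all $2\le N\le2^n$.*
- *$r^2\lambda''(r)$ is bounded away from $0$ and $\infty$ on $(0,\frac12]$, and $(1-r)^2\lambda''(r)$ is bounded on $[\frac12,1)$.*

The condition in (i) forces $\lambda(r)\asymp\log(1/r)$ near zero. It excludes every bounded calm loss, and also every one that grows faster than the logarithm. For such a loss and any $n$, once there are enough classes, ERM incurs a constant error in a problem with only two predictors, one of which is correct.

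## 4 EXAMPLES

Table 1 collects the rates for the calm losses studied by Bao and Charoenphakdee (2025), and for the continuation of the GCE loss to negative parameters.

**Table 1:** Order of $\mathcal E_d(n,N)$ for $d\ge3$, with $t=(\log_2N)/n\le1$. Entries are truncated at $1$, and constants depend only on $\gamma$.

| Loss | Parameter | $\lambda(r)$ | Error | Dimension-free |
|---|---|---|---|---|
| Log | — | $-\log r$ | $t^{1/2}$ | ✔ |
| Focal | $\gamma\ge0$ | $-(1-r)^\gamma\log r$ | $t^{1/2}$ | ✔ |
| Inverse focal | $\gamma\in[0,1]$ | $-(1+r)^\gamma\log r$ | $t^{1/2}$ | ✔ |
| GCE | $\gamma\in(0,\frac12]$ | $(1-r^\gamma)/\gamma$ | $(d^{\gamma/(1-\gamma)}t)^{1/2}$ | ✘ |
| GCE | $\gamma\in(\frac12,1)$ | $(1-r^\gamma)/\gamma$ | $d^{\gamma}\,t^{1-\gamma}$ | ✘ |
| GCE | $\gamma<0$ | $(1-r^\gamma)/\gamma$ | $(d^{-\gamma}\,t^{1/(1-\gamma)})^{1/2}$ | ✘ |

### 4.1 Log, Focal, and Inverse Focal Losses

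These losses are calm in the listed ranges (Bao and Charoenphakdee, 2025, Section 4). For the focal loss,
$$\lambda''(r)=(1-r)^{\gamma-2}\Big(-\gamma(\gamma-1)\log r+2\gamma\frac{1-r}r+\frac{(1-r)^2}{r^2}\Big).$$
Hence $r^2\lambda''(r)\to1$ as $r\downarrow0$, and $(1-r)^2\lambda''(r)$ is bounded near $1$. The inverse focal loss has the same limit at $0$ and is smooth at $1$. Theorem 5(ii) gives the upper bounds in the first three rows, and Theorem 4 gives the lower bounds. After the link, these losses cost only a constant factor relative to the log loss, however many classes there are.

### 4.2 Generalized Cross-entropy Loss

**Theorem 6.** *Let $\lambda(r)=(1-r^\gamma)/\gamma$, $d\ge3$, and $2\le N\le 2^n$. Then*
$$\mathcal E_d(n,N)\asymp\begin{cases}\min\big\{1,\ (d^{\gamma/(1-\gamma)}\,t)^{\min\{1/2,\,1-\gamma\}}\big\}&\text{if }0<\gamma<1,\\[2pt] \min\big\{1,\ (d^{-\gamma}\,t^{1/(1-\gamma)})^{1/2}\big\}&\text{if }\gamma<0.\end{cases}$$

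For $\gamma=0.7$, the value used by Zhang and Sabuncu (2018), a small error $\epsilon$ takes order $d^{7/3}\epsilon^{-10/3}\log N$ examples, against $\epsilon^{-2}\log N$ for the log loss. This is a worst-case counterpart of the poor recovery that Bao and Charoenphakdee (2025) observed numerically for $\gamma$ near $1$. For $\gamma=-1$, which under softmax is the multi-class exponential loss, the sample size is of order $d^2\epsilon^{-4}\log N$.

## 5 ANOTHER VIEW OF $\sigma$ FROM MIXABILITY

Mixability compares the curvature of $\underline L$ with that of the entropy (van Erven et al., 2012). It asks that
$$F_B=\underline L-B\,S$$
be convex for some $B>0$. The modulus $\sigma_d$ describes how far this fails at midpoints. Our first lemma says that, where the failure is largest, every loss behaves exactly like a scaled and shifted log loss. It parallels the stationarity conditions of rate–distortion theory (Blahut, 1972), and it lets the lower bound handle unbounded losses without tail assumptions.

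**Lemma 7.** *Suppose Assumption 1 holds. Fix $B>0$ and finitely many positive weights $\pi_u$ summing to one. Let $(\mathbf q_u)$ maximize $F_B(\mathbf p)-\sum_u\pi_uF_B(\mathbf q_u)$, where $\mathbf p=\sum_u\pi_u\mathbf q_u$, and let $\alpha$ be the maximum. Then there are numbers $\alpha_u$ with $\sum_u\pi_u\alpha_u=\alpha$ such that*
$$\ell_y(\mathbf p)-\ell_y(\mathbf q_u)=\alpha_u+B\log\frac{q_{u,y}}{p_y}\qquad\text{whenever }q_{u,y}>0 .$$

The upper bound has to pass from midpoints to arbitrary mixtures. For general approximately convex functions, this step loses a factor that grows with the dimension, as in the theorem of Hyers and Ulam (1952). The second lemma shows that increasing the coefficient of the entropy removes that loss.

**Lemma 8.** *Suppose Assumption 1 holds and $J\le a+bJ_{\log}$ on all pairs, where $0<a\le b$. Then every finitely supported random vector $\mathbf q\in\triangle^d$ with mean $\mathbf p$ satisfies*
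$$\underline L(\mathbf p)-\mathbb E\,\underline L(\mathbf q)\le28a+9b\,\big(S(\mathbf p)-\mathbb E\,S(\mathbf q)\big).$$

Finally, define the constants of mixability and of strong properness,
$$M_d=\sup_{\mathbf p\ne\mathbf q}\frac{J(\mathbf p,\mathbf q)}{J_{\log}(\mathbf p,\mathbf q)},\qquad\mu_d=\inf_{\mathbf p\neq\mathbf q}\frac{J(\mathbf p,\mathbf q)}{\|\mathbf p-\mathbf q\|^2}.$$
Their ratio is the price of a loss at the rate of maximum likelihood.

**Proposition 9.** *Under Assumption 1, we have $\sup_{0<t\le1}\varepsilon_d(t)^2/t=\sup_n n\,\varepsilon_d(1/n)^2=M_d/\mu_d$, where the value may be infinite.*

## 6 CONCLUSION

A link recovers the true probabilities from any calm loss at the population level. For a common partial loss, we showed that a sample size independent of the number of classes requires a logarithmic singularity, and we gave the exact condition. The results concern exact ERM, well-specified finite classes, and the worst-case $\ell_1$ error. Particular models may behave better, and we have not addressed the advantages that bounded losses can have under label noise.

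## A PROOFS

### A.1 Elementary Facts

The following facts hold under Assumption 1, and the first four are standard. We write $\mathbf m=(\mathbf p+\mathbf q)/2$ and omit the subscript $d$ when it is fixed.

**(F1)** *$\underline L$ is continuous, and its one-sided derivative at $\mathbf p$ in the direction $\mathbf q-\mathbf p$ is $L(\mathbf q,\mathbf p)-\underline L(\mathbf p)$.*

Each term $p_y\ell_y(\mathbf p)$ is lower semicontinuous. By continuity of $\boldsymbol\ell$, $\underline L$ is also the infimum of the finite linear functions $L(\cdot,\mathbf q)$ over $\mathbf q$ of full support, so it is upper semicontinuous. For $\mathbf p_s=\mathbf p+s(\mathbf q-\mathbf p)$ with $0<s<1$, properness gives
$$L(\mathbf q,\mathbf p_s)-L(\mathbf p,\mathbf p_s)\le\frac{\underline L(\mathbf p_s)-\underline L(\mathbf p)}s\le L(\mathbf q,\mathbf p)-\underline L(\mathbf p).$$
Now let $s\downarrow0$.

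**(F2)** *$R(\mathbf p,\mathbf m)+R(\mathbf q,\mathbf m)=2J(\mathbf p,\mathbf q)\le R(\mathbf p,\mathbf q)$. In particular, $J>0$ for $\mathbf p\ne\mathbf q$.*

The equality is linearity of $L(\cdot,\mathbf m)$. The inequality rearranges $\underline L(\mathbf m)\le L(\mathbf m,\mathbf q)$.

**(F3)** *The function $T(\mathbf p,\mathbf q)=\sum_y(p_y-q_y)^2/(p_y+q_y)$ is jointly convex, $\|\mathbf p-\mathbf q\|^2\le2T$, and $T/4\le J_{\log}\le T/2\le1$* (Topsøe, 2000).

The first two claims follow from convexity of $x^2/y$ and Cauchy–Schwarz. For the last, put $v_y=(p_y-q_y)/(p_y+q_y)$ on the support of $\mathbf m$. Then $T=2\sum_ym_yv_y^2$ and $J_{\log}=\sum_ym_y\sum_{k\ge1}v_y^{2k}/(2k(2k-1))$.

**(F4)** *$\|\mathbf p-\mathbf q\|\le\rho(s)\big(1+\sqrt{J(\mathbf p,\mathbf q)/s}\big)$ for all $s>0$.*

For $\mathbf p\ne\mathbf q$, let $k=\lceil\sqrt{J(\mathbf p,\mathbf q)/s}\rceil$ and $\mathbf x_i=\mathbf p+\frac i{2k}(\mathbf q-\mathbf p)$. Summing second differences gives
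$$J(\mathbf p,\mathbf q)=\sum_{i=1}^{2k-1}\min\{i,2k-i\}\,J(\mathbf x_{i-1},\mathbf x_{i+1}).$$
The weights total $k^2$, so one gap on the right is at most $s$. Hence $\|\mathbf p-\mathbf q\|/k\le\rho(s)$.

**(F5)** *$\varepsilon(t)\ge2\sqrt t$ for $0<t\le1$.*

The two vectors $(\frac{1\pm\sqrt t}2,\frac{1\mp\sqrt t}2,0,\dots,0)$ are at distance $2\sqrt t$. They have $J_{\log}\le t$ by (F3), and hence $J\le\sigma(t)$.

### A.2 Results of Section 5

*Proof of Lemma 7.* On the support of $\mathbf x\in\triangle^d$, put $D_y(\mathbf x)=\ell_y(\mathbf x)+B\log x_y$, so that $\langle\mathbf x,\mathbf D(\mathbf x)\rangle=F_B(\mathbf x)$. Apply (F1) to $\boldsymbol\ell$ and to the log loss. It shows that $F_B$ has derivative $\langle\mathbf v,\mathbf D(\mathbf x)\rangle$ along every zero-sum direction $\mathbf v$ carried by that support.

We may move mass in either direction between two coordinates in the support of $\mathbf q_u$. By maximality, $D_y(\mathbf p)-D_y(\mathbf q_u)$ is therefore a constant $\alpha_u$ on this support, which is the claimed identity. Averaging under $\mathbf q_u$ gives
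$$\alpha_u=\langle\mathbf q_u,\mathbf D(\mathbf p)\rangle-F_B(\mathbf q_u),\tag{1}$$
and averaging over $u$ gives $\sum_u\pi_u\alpha_u=\alpha$. □

*Proof of Lemma 8.* Let $B=9b$, and let $\alpha$ be the supremum of $F_B(\mathbb E\mathbf q)-\mathbb EF_B(\mathbf q)$ over all finite mixtures. We must show $\alpha\le28a$. By Carathéodory's theorem applied to the graph of $F_B$, mixtures of $d+1$ points suffice. By compactness, the supremum is attained at some $(\pi_u,\mathbf q_u)$ with $\pi_u>0$ and mean $\mathbf p$.

Lemma 7 applies to this mixture. By (1), shifting the weights toward $u$ changes the objective at rate $\alpha_u-\alpha$, so $\alpha_u\le\alpha$. Since the $\alpha_u$ average to $\alpha$, they all equal $\alpha$.

We first show that **the extremal mixture is concentrated**. Draw $U,U'$ independently from $\pi$. The midpoint $\bar{\mathbf q}$ of $\mathbf q_U$ and $\mathbf q_{U'}$ is another finite mixture with mean $\mathbf p$. Therefore
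$$\alpha=\big[F_B(\mathbf p)-\mathbb EF_B(\bar{\mathbf q})\big]+\mathbb E\,(J-BJ_{\log})(\mathbf q_U,\mathbf q_{U'})\le\alpha+a-8b\,\mathbb EJ_{\log}(\mathbf q_U,\mathbf q_{U'}).$$
By (F3) and Jensen's inequality, $\mathbb ET(\mathbf q_U,\mathbf p)\le\mathbb ET(\mathbf q_U,\mathbf q_{U'})\le a/(2b)$. Fix $\mathbf q=\mathbf q_u$ with $T:=T(\mathbf q,\mathbf p)\le a/(2b)\le\frac12$.

We next find **a single pair that detects $\alpha$**. Let $Z=\sum_y\min\{p_y,q_y\}=1-\frac12\|\mathbf p-\mathbf q\|\ge\frac12$. Define
$$p^+_y=\min\{p_y,q_y\}/Z,\qquad\mathbf p^-=2\mathbf p-\mathbf p^+.$$
Both lie in $\triangle^d$, and their midpoint is $\mathbf p$. The inequality $\log x\ge1-1/x$ gives, on the support of $\mathbf p$,
$$\min\{p_y,q_y\}\log\frac{q_y}{p_y}\ge q_y-p_y-\frac{(q_y-p_y)^2}{\max\{p_y,q_y\}}.$$
Summing yields $\sum_yp_y^+\log(q_y/p_y)\ge-2T/Z\ge-4T$. By (F2) and Lemma 7,
$$2J(\mathbf p^+,\mathbf p^-)\ge R(\mathbf p^+,\mathbf p)\ge L(\mathbf p^+,\mathbf p)-L(\mathbf p^+,\mathbf q)\ge\alpha-36bT.$$
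On the other hand, (F3) gives
$$J_{\log}(\mathbf p^+,\mathbf p^-)\le\sum_y\frac{(p_y^+-p_y)^2}{p_y}=\frac{\operatorname{Var}_{Y\sim\mathbf p}\min\{1,q_Y/p_Y\}}{Z^2}\le4\sum_{y:\,q_y<p_y}\frac{(p_y-q_y)^2}{p_y}\le8T.$$
The hypothesis now gives $\alpha-36bT\le2a+16bT$. Hence $\alpha\le2a+52bT\le28a$. □

*Proof of Proposition 9.* Since $\sigma(t)\le Mt$ and $\rho(s)^2\le s/\mu$, we have $\varepsilon(t)^2\le(M/\mu)t$.

Conversely, suppose that $n\,\varepsilon(1/n)^2\le A$ for all $n$. Fix two distinct points and let $\kappa$ be their ratio $J/J_{\log}$. For large $n$ we have $\sigma(1/n)\ge\kappa/n$. Thus (F4) with $s=\sigma(1/n)$ gives, for all $\mathbf p,\mathbf q$,
$$\|\mathbf p-\mathbf q\|\le\sqrt{A/n}+\sqrt{AJ(\mathbf p,\mathbf q)/\kappa}.$$
Letting $n\to\infty$ shows $\kappa\le A\mu$. Hence $M\le A\mu$. □

### A.3 Proof of Theorem 4

We identify each predictor $f$ with $\boldsymbol\Psi\circ f$ and work with $\boldsymbol\ell$. Write $\sigma=\sigma(t)>0$ and $\varepsilon=\varepsilon(t)$. The last claim of the theorem is (F5).

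**Upper bound.** We use the information that one example carries about the output, following Xu and Raginsky (2017) and Bu et al. (2020). Let $(\bar X,\bar Y)$ be a uniformly chosen training example. The examples are independent and $\hat f$ takes at most $N$ values, so
$$I(\hat f;\bar X)+I(\hat f;\bar Y\mid\bar X)\le\frac1n\sum_iI(\hat f;X_i,Y_i)\le\frac{\log N}n\le t.\tag{2}$$
Let $\mathbf q$ be the conditional law of $\bar Y$ given $(\hat f,\bar X)$. Given $\bar X$, it is a finite mixture with mean $\mathbf p(\bar X)$.

The empirical risk of $\hat f$ is at most that of $\mathbf p$. Taking expectations gives $\mathbb EL(\mathbf q,\hat f(\bar X))\le\mathbb E\underline L(\mathbf p(\bar X))$. By Definition 3, Lemma 8 applies with $a=\sigma$ and $b=\sigma/t$. Together with (F2), it yields
$$2\,\mathbb EJ(\mathbf q,\hat f(\bar X))\le\mathbb ER(\mathbf q,\hat f(\bar X))\le\mathbb E\big[\underline L(\mathbf p(\bar X))-\underline L(\mathbf q)\big]\le28\sigma+\frac{9\sigma}tI(\hat f;\bar Y\mid\bar X)\le37\sigma .$$
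By (F4) and Jensen's inequality, $\mathbb E\|\mathbf q-\hat f(\bar X)\|\le(1+\sqrt{37/2})\,\varepsilon$.

Pinsker's inequality and (2) give $\mathbb E\|\mathbf q-\mathbf p(\bar X)\|\le\sqrt{2t}$. They also bound the total variation between the laws of $(\hat f,\bar X)$ and $(\hat f,X)$ by $\sqrt{t/2}$. The error lies in $[0,2]$, so replacing $\bar X$ by $X$ costs at most $\sqrt{2t}$. By (F5), the total is at most $(1+\sqrt{37/2}+\sqrt2)\,\varepsilon\le7\varepsilon$.

**Lower bound, step 1: gaining by chance.** Let $b=\sigma/(2t)$ and consider a pair attaining $\sigma$.

- If $J_{\log}\le t$, then $J-bJ_{\log}\ge\sigma-bt=bt$.
- Otherwise $J=2bJ_{\log}$, and again $J-bJ_{\log}\ge bt$.

Apply Lemma 7 with $B=b$ and weights $(\frac12,\frac12)$. The maximum is at least $bt$, so some $\alpha_u\ge bt\ge b\log(1+t)$. We obtain $\mathbf p,\mathbf q\in\triangle^d$ with $\mathbf q\le2\mathbf p$ such that, on the support of $\mathbf p$,
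$$\ell_y(\mathbf p)-\ell_y(\mathbf q)\ge b\log\big((1+t)(1+v_y)\big),\qquad v_y:=\frac{q_y}{p_y}-1\in[-1,1].\tag{3}$$
When $q_y=0$, the right side is $-\infty$ and (3) is trivial.

Put $\chi=\sum_yp_yv_y^2$, $K=\lfloor\log_2N\rfloor\in[nt/2,nt]$, and $\theta=1/(2n(t+\chi))$. As in the hypercube method of Assouad (1983), we create inputs $1,\dots,K$. Each has probability $\theta$ and class probabilities $\mathbf p$. Their total probability is at most $\frac12$. Let
$$V_k=\prod_{i:\,X_i=k}(1+t)(1+v_{Y_i}),\qquad\text{so that}\qquad\mathbb EV_k^j=\Big(1+\theta\big[(1+t)^j\,\mathbb E_{\mathbf p}(1+v_Y)^j-1\big]\Big)^n .$$
For $j=2$, the bracket is at least $t+\chi$, so $\mathbb EV_k^2\ge\frac32$. For $j=4$, we have $\mathbb E_{\mathbf p}(1+v_Y)^4\le1+11\chi$, so the bracket is at most $176(t+\chi)$ and $\mathbb EV_k^4\le e^{88}$. The Paley–Zygmund inequality gives
$$\mathbb P(V_k^2\ge5/4)\ge c_1:=e^{-88}/16 .$$

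Let $A^*=\{k:V_k^2\ge5/4\}$. Since $|A^*|\le K$ and $\mathbb E|A^*|\ge c_1K$, we have $|A^*|\ge c_1K/2$ with probability at least $c_1/2$. By (3), predicting $\mathbf q$ instead of $\mathbf p$ at an input $k\in A^*$ lowers the total training loss by at least $b\log V_k\ge b/9$. Put $c_2=c_1/72$. With probability at least $2c_2$, predicting $\mathbf q$ on all of $A^*$ saves at least $c_1Kb/18\ge c_2n\sigma$.

**Step 2: a cheap error.** Take $\mathbf p_1,\mathbf p_2$ with $\|\mathbf p_1-\mathbf p_2\|=\varepsilon$ and $J(\mathbf p_1,\mathbf p_2)\le\sigma$, and let $\mathbf m$ be their midpoint. Let $\boldsymbol\phi=\operatorname{sign}(\mathbf p_1-\mathbf m)$ and $\beta=8\sigma/\varepsilon$. Among probability vectors carried by the support of $\mathbf m$, let $\mathbf z$ maximize the continuous function
$$\Gamma(\mathbf z)=\beta\langle\boldsymbol\phi,\mathbf z-\mathbf m\rangle-R(\mathbf z,\mathbf m).$$
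Put $\tau=\|\mathbf z-\mathbf m\|$. By (F2), $\beta\tau\ge\Gamma(\mathbf z)\ge\Gamma(\mathbf p_1)\ge4\sigma-2\sigma$, so $\tau\ge\varepsilon/4$. For $y$ in the support of $\mathbf m$, the derivative of $\Gamma$ at $\mathbf z$ toward $\mathbf e_y$ is nonpositive. By (F1), this says
$$\ell_y(\mathbf z)-\ell_y(\mathbf m)\le\Gamma(\mathbf z)-\beta\big(\phi_y-\langle\boldsymbol\phi,\mathbf m\rangle\big)\le\beta\big(\tau-\phi_y+\langle\boldsymbol\phi,\mathbf m\rangle\big).\tag{4}$$

Create an input $0$ with class probabilities $\mathbf m$ and probability $\theta_0=\eta\varepsilon/\tau\le4\eta$, where $\eta\le\frac18$. Sum the right side of (4) over the examples with $X_i=0$. This sum has mean $n\theta_0\beta\tau=8\eta n\sigma$. Its variance is at most $5n\theta_0\beta^2\le320\,\eta\,(n\sigma)^2$, because $\tau\le2$ and $\varepsilon^2\ge4/n$. By Chebyshev's inequality, we can fix a universal $\eta>0$ so that predicting $\mathbf z$ at input $0$ adds less than $c_2n\sigma$ to the training loss, with probability at least $1-c_2$.

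**Step 3: the class.** Put the remaining probability on one more input, at which every predictor is correct. Let $\mathcal F$ contain the true predictor and, for each nonempty $A\subseteq\{1,\dots,K\}$, the predictor $f_A$ that outputs $\mathbf q$ on $A$, outputs $\mathbf z$ at $0$, and is correct elsewhere. Then $|\mathcal F|\le2^K\le N$.

With probability at least $c_2$, the events of steps 1 and 2 both occur. In that case $f_{A^*}$ has a strictly smaller training loss than the true predictor, so ERM returns some $f_A$. Every $f_A$ has error at least $\theta_0\tau=\eta\varepsilon$. Hence $\mathcal E_d(n,N)\ge c_2\eta\,\varepsilon$. □

### A.4 Calm Losses

*Proof of Proposition 1.* Let $\mathbf r$ not be a vertex, and let $\mathbf p=\boldsymbol\Psi(\mathbf r)$. For any $\mathbf r'\in\triangle^d$, using $\sum_y(r'_y-r_y)=0$,
$$G(\mathbf r)\sum_{y:\,p_y>0}p_y\big(\lambda(r_y')-\lambda(r_y)\big)=\sum_y\int_{r_y}^{r_y'}\Big(1-\frac{g(r_y)}{g(s)}\Big)\,ds.\tag{5}$$
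Each integral is positive unless $r_y'=r_y$. Thus $\mathbf r$ is the unique optimal report for $\boldsymbol\Psi(\mathbf r)$, which is also clear at the vertices. In particular, $\boldsymbol\Psi$ is injective.

If $\mathbf p$ is not a vertex, the intermediate value theorem provides $G>0$ with $\sum_yg^{-1}(Gp_y)=1$, so $\boldsymbol\Psi$ is surjective. It is continuous, hence a homeomorphism of the compact simplex, and it preserves supports. Therefore $\boldsymbol\ell=\boldsymbol\lambda\circ\boldsymbol\Psi^{-1}$ is continuous, regular, and strictly proper. □

Adding classes of probability zero does not change $\underline L$. Hence $\sigma_d$, $\rho_d$, and $M_d$ are nondecreasing in $d$, and $\mu_d$ is nonincreasing. We also note that if $g(r)\lesssim r$ on $(0,\frac12]$, then
$$1-\Psi_y(\mathbf r)\le\frac{\sum_{i\ne y}g(r_i)}{g(r_y)}\lesssim\frac{1-r_y}{g(r_y)}\qquad\text{whenever }\tfrac12<r_y<1.\tag{6}$$

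*Proof of Theorem 5(i).* By Theorem 4 and the monotonicity of $\varepsilon_d$, the first two statements are both equivalent to $\sup_d\varepsilon_d(t)\to0$ as $t\to0$. The third says that $g(r)\asymp r$ on $(0,\frac12]$ and that $\log g(e^s)$ is uniformly continuous there.

We first show the **necessity of boundedness**. Uniform distributions on two disjoint sets of size $k\ge2$ are at distance $2$, and their Jensen gap is
$$\delta_k=\lambda\Big(\frac1{2k}\Big)-\lambda\Big(\frac1k\Big)\in\Big[\frac1{2k\,g(1/k)},\ \frac1{2k\,g(1/(2k))}\Big].$$
Suppose that, for some $t$, we have $\varepsilon_d(t)<2$ for all $d$. For any $j,k$ and large $d$, this gives $\delta_j>\sigma_d(t)\ge t\delta_k$. So the $\delta_k$ are bounded away from $0$ and $\infty$, and the monotonicity of $g$ gives $g(r)\asymp r$ on $(0,\frac12]$. Consequently, if $\log w$ is unbounded, then $\sup_d\varepsilon_d(t)=2$ for every $t$. This also proves the final claim of (i).

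Next is the **necessity of uniform continuity**. Suppose that $g(r)\asymp r$ but uniform continuity fails. Then there are $\eta>0$ and a sequence of pairs $r<r'$ with $r'/r\to1$ and $g(r')\ge(1+\eta)g(r)$. Since $g$ is continuous and positive on $(0,\frac12]$, necessarily $r\to0$.

Let $k=\lfloor1/(4r')\rfloor$. Take the report with $k$ entries $r$, $k$ entries $r'$, and one remaining entry, which tends to $\frac12$. Let $\mathbf p$ be its image under $\boldsymbol\Psi$, and let $\mathbf q$ be the image after exchanging the two groups. The common normalizer satisfies $G\asymp1$, so $\|\mathbf p-\mathbf q\|=2k(g(r')-g(r))/G\gtrsim\eta$. However,
$$2J(\mathbf p,\mathbf q)\le R(\mathbf p,\mathbf q)\le\lambda(r)-\lambda(r')\lesssim\log(r'/r)\to0 .$$
For any $t$, this gap is eventually below $\sigma_2(t)\le\sigma_d(t)$. Hence $\sup_d\varepsilon_d(t)\gtrsim\eta$ for all $t$.

For **sufficiency**, we first bound $\sigma_d$. Since $g(r)\gtrsim r$ on $(0,1)$, there is $W<\infty$ with $\lambda(r/2)-\lambda(r)\le W$ for all $r\in(0,1]$. Let $\mathbf p,\mathbf q$ have optimal reports $\mathbf r,\mathbf r'$, with midpoint $\bar{\mathbf r}$. Then
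$$2J(\mathbf p,\mathbf q)\le\sum_y\Big[p_y\big(\lambda(\bar r_y)-\lambda(r_y)\big)+q_y\big(\lambda(\bar r_y)-\lambda(r'_y)\big)\Big],$$
where terms of zero weight are omitted. Each difference is at most $W$, and by convexity the two differences have a nonpositive sum. So the $y$-th bracket is at most $W|p_y-q_y|$. By (F3), $J\le W\sqrt{2J_{\log}}$, and therefore $\sigma_d(t)\le W\sqrt{2t}$ for all $d$.

It remains to rule out a sequence of pairs, in arbitrary dimensions, with $J(\mathbf p,\mathbf q)\to0$ and $\|\mathbf p-\mathbf q\|\ge\epsilon>0$. Let $\mathbf m$ be the midpoint and $\mathbf p'=(\mathbf p+\mathbf m)/2$. Then
$$\|\mathbf p'-\mathbf m\|\ge\epsilon/4,\qquad\tfrac12\mathbf m\le\mathbf p'\le\tfrac32\mathbf m,\qquad R(\mathbf p',\mathbf m)\le\tfrac12R(\mathbf p,\mathbf m)\to0,$$
where the last claim uses convexity of $R(\cdot,\mathbf m)$ and (F2).

For every $y$, we have $\epsilon\le\|\mathbf p-\mathbf e_y\|+\|\mathbf q-\mathbf e_y\|=4(1-m_y)$. So all entries of $\mathbf p'$ and $\mathbf m$ are at most $1-\epsilon/8$. Now let $\mathbf r$ and $\mathbf r'$ denote the optimal reports for $\mathbf p'$ and $\mathbf m$. By (6), their entries lie in a fixed interval $[0,1-\delta]$ with $\delta>0$. On $(0,1-\delta]$, the ratio $g(r)/r$ is bounded away from $0$ and $\infty$, and hence so are $G(\mathbf r)$ and $G(\mathbf r')$.

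Fix $\eta>0$. By uniform continuity, there is $\kappa\in(0,1)$ such that $|s-s'|\le\kappa s'$ implies $|\log(g(s)/g(s'))|\le\eta$ on this interval. Call $y$ in the support of $\mathbf m$ *bad* if $|\log(g(r_y)/g(r'_y))|>2\eta$. For a bad $y$, the range of integration in (5) contains an interval of length $\kappa r_y'$ ending at $r_y'$, on which the integrand has absolute value at least $1-e^{-\eta}$. Thus
$$\kappa(1-e^{-\eta})\sum_{y\text{ bad}}r'_y\le G(\mathbf r)\,R(\mathbf p',\mathbf m)\to0 .$$
The bad classes therefore have vanishing mass under $\mathbf m$, and so also under $\mathbf p'$. On the other classes, the ratios $p'_y/m_y$ are within a factor $e^{4\eta}$ of one another. Both vectors give these classes mass tending to one, so $\limsup\|\mathbf p'-\mathbf m\|\le e^{4\eta}-1$. For small $\eta$, this contradicts $\|\mathbf p'-\mathbf m\|\ge\epsilon/4$. □

*Proof of Theorem 5(ii).* By Theorem 4 and Proposition 9, the first two statements are both equivalent to $\sup_dM_d/\mu_d<\infty$. By monotonicity in $d$, this means $\sup_dM_d<\infty$ and $\inf_d\mu_d>0$.

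We compute the **curvature of the Bayes risk**. Let $\mathbf p=\boldsymbol\Psi(\mathbf r)$ have full support, let $\sum_yv_y=0$, and put $Q=-\frac{d^2}{ds^2}\underline L(\mathbf p+s\mathbf v)|_{s=0}$. By the implicit function theorem, we may differentiate $g(r_y)=Gp_y$ and $\sum_yr_y=1$ along this line. With $h=-\dot G/G$, we get
$$\dot r_y=\frac{G\,(v_y-hp_y)}{g'(r_y)},\qquad\sum_y\frac{v_y-hp_y}{g'(r_y)}=0.$$
By (F1), the first derivative of $\underline L$ is $\sum_yv_y\lambda(r_y)$, so $Q=\sum_yv_y\dot r_y/g(r_y)$. Substituting the two identities gives
$$Q=\min_{h\in\mathbb R}\sum_y\frac{(v_y-hp_y)^2}{p_y\,g'(r_y)},\tag{7}$$
because the second identity is the stationarity condition in $h$. For the log loss, this equals $Q_{\log}=\sum_yv_y^2/p_y$.

For the minimizing $h$, put $\mathbf u=\mathbf v-h\mathbf p$. Then $\mathbf v=\sum_yu_y(\mathbf e_y-\mathbf p)$, so $\|\mathbf v\|\le2\sum_y|u_y|(1-p_y)$. Cauchy–Schwarz gives
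$$\|\mathbf v\|^2\le4Q\sum_yp_y(1-p_y)^2g'(r_y).\tag{8}$$

The gap $J(\mathbf p+\mathbf v,\mathbf p-\mathbf v)$ is the integral of the curvature at $\mathbf p+s\mathbf v$ against $\frac12(1-|s|)$ over $[-1,1]$. By continuity up to the boundary, the required bounds on $M_d$ and $\mu_d$ are therefore equivalent to
$$\|\mathbf v\|^2\lesssim Q\lesssim Q_{\log}\qquad\text{for all }d,\ \mathbf p,\ \mathbf v.\tag{9}$$
Also, on $(0,\frac12]$, the condition $r^2\lambda''\asymp1$ is equivalent to $g'\asymp1$. Indeed, either one integrates to $g(r)\asymp r$, and $g'=g^2\lambda''$.

For **sufficiency**, consider the upper bound in (9). If all $r_y\le\frac12$, take $h=0$ in (7). If, say, $r_1>\frac12$, then $p_1\gtrsim1$, and $h=v_1/p_1$ gives
$$Q\lesssim\sum_{y\ge2}\frac{v_y^2}{p_y}+\frac{v_1^2}{p_1^2}\lesssim Q_{\log}.$$
For the lower bound, use (8). The classes with $r_y\le\frac12$ contribute $\lesssim1$ to the sum. At most one other class exists, and by (6) it contributes $\lesssim(1-r_y)^2\lambda''(r_y)\lesssim1$.

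For **necessity**, we test (9) three times.

1. For the report $(r,r,1-2r)$ and $\mathbf v=\mathbf e_1-\mathbf e_2$, the minimum in (7) is at $h=0$, and $Q/Q_{\log}=1/g'(r)$. Hence $g'\gtrsim1$ and $g(r)\gtrsim r$ on $(0,\frac12]$.
2. For $r\le\frac14$, let $k=\lfloor1/(4r)\rfloor$. Take the report whose first $2k$ entries are $r$ and whose last entry is $1-2kr\in[\frac12,\frac34]$. Let $\mathbf v$ be $+1$ on $k$ of the first entries, $-1$ on the other $k$, and $0$ on the last. Then $Q/\|\mathbf v\|^2=1/(2kp_1g'(r))$, and $2kp_1\gtrsim1$ by the first test. Hence $g'\lesssim1$ on $(0,\frac14]$, and by continuity on $(0,\frac12]$.
3. For the report $(r,1-r)$ with $r\ge\frac12$, take $\mathbf v=(1,-1)$ and $h=-1/p_2$. Here $p_1\ge\frac12$ and $p_2=p_1g(1-r)/g(r)\gtrsim(1-r)/g(r)$. Therefore
$$1\lesssim Q\le\frac1{p_1p_2^2\,g'(r)}\lesssim\frac1{(1-r)^2\lambda''(r)}.$$

These are the stated conditions. □

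### A.5 Proof of Theorem 6

Put $\nu=1/(1-\gamma)$, $\|\mathbf p\|_\nu=(\sum_yp_y^\nu)^{1/\nu}$, and $\hat{\mathbf p}=\mathbf p/\|\mathbf p\|_\nu$. We have $g(r)=r^{1-\gamma}$ and $g'(r)=(1-\gamma)r^{-\gamma}$. The optimal report is $r_y=\hat p_y^{\,\nu}$, and $\underline L(\mathbf p)=(1-\|\mathbf p\|_\nu)/\gamma$. By Theorem 4, it suffices to compute the two moduli.

**The case $0<\gamma<1$.** Since $g'\ge1-\gamma$, (7) gives $M_d\le\nu$. Hence $t\sigma_2(1)\le\sigma_d(t)\le\nu t$. As $\nu-1=\gamma/(1-\gamma)$, it remains to prove
$$\rho_d(s)\asymp\min\big\{1,\ (d^{\nu-1}s)^{1/\max\{2,\nu\}}\big\}.\tag{10}$$

For the upper bound when $\gamma\le\frac12$, use $G=\sum_yr_y^{1-\gamma}\ge1$ and Hölder's inequality:
$$\sum_yp_yg'(r_y)\le\frac1G\sum_yr_y^{1-2\gamma}\le G^{1-\nu}d^{\nu-1}\le d^{\nu-1}.$$
By (8), $\|\mathbf p-\mathbf q\|^2\lesssim d^{\nu-1}J(\mathbf p,\mathbf q)$.

When $\gamma>\frac12$, we have $\nu>2$. Taylor's formula with integral remainder gives $x^\nu-z^\nu-\nu z^{\nu-1}(x-z)\ge|x-z|^\nu$ for $x,z\ge0$. Summing over the coordinates of $\hat{\mathbf p}$ and $\hat{\mathbf m}$ yields
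$$\|\hat{\mathbf p}-\hat{\mathbf m}\|_\nu^\nu\le\nu\Big(1-\sum_y\hat p_y\hat m_y^{\nu-1}\Big)=\frac{\nu\gamma\,R(\mathbf p,\mathbf m)}{\|\mathbf p\|_\nu}.$$
Moreover,
$$\|\mathbf p-\mathbf m\|\le\frac{2\|\hat{\mathbf p}-\hat{\mathbf m}\|}{\|\hat{\mathbf p}\|}\le2\,\|\mathbf p\|_\nu\,d^{1-1/\nu}\,\|\hat{\mathbf p}-\hat{\mathbf m}\|_\nu .$$
Since $\|\mathbf p\|_\nu\le1$, these two inequalities and (F2) give $\|\mathbf p-\mathbf q\|^\nu\lesssim d^{\nu-1}J(\mathbf p,\mathbf q)$.

For the lower bound in (10), let $k=\lfloor(d-1)/2\rfloor$, $0<x\le\frac12$, and $0<\delta\le1$. Let $\mathbf p$ have one entry $1-x$, $k$ entries $x(1+\delta)/(2k)$, and $k$ entries $x(1-\delta)/(2k)$. Let $\mathbf q$ exchange the two groups. Then $\|\mathbf p-\mathbf q\|=2x\delta$. Since $\|\mathbf m\|_\nu\ge\frac12$,
$$\gamma J=\|\mathbf p\|_\nu-\|\mathbf m\|_\nu\lesssim\|\mathbf p\|_\nu^\nu-\|\mathbf m\|_\nu^\nu\lesssim d^{1-\nu}x^\nu\delta^2 .$$
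If $\nu\le2$, fix $x=\frac12$ and vary $\delta$. If $\nu>2$, fix $\delta=1$ and vary $x$. This proves (10).

**The case $\gamma<0$.** Now $0<\nu<1$ and $g'\le1-\gamma$, so (8) gives $\rho_d(s)\lesssim\sqrt s$. Since $\underline L$ is $C^2$ near $(\frac12,\frac12)$, we also have $\rho_d(s)\ge\rho_2(s)\gtrsim\min\{1,\sqrt s\}$. It remains to show that $\sigma_d(t)\asymp d^{-\gamma}t^\nu$.

Let $A(\mathbf p)=\sum_yp_y^\nu\le d^{1-\nu}$, and let $v_y$ be as in (F3). The binomial series gives $1-\frac12\big((1+v)^\nu+(1-v)^\nu\big)\le v^2\le|v|^{2\nu}$ for $|v|\le1$. Hence
$$A(\mathbf m)-\frac{A(\mathbf p)+A(\mathbf q)}2\le\sum_y(m_yv_y^2)^\nu\le d^{1-\nu}(2J_{\log})^\nu .$$
By convexity of $x^{1/\nu}$, the quantity $|\gamma|J$ is at most $\nu^{-1}A(\mathbf m)^{1/\nu-1}$ times the left side. Since $(1-\nu)/\nu=-\gamma$, we get $J\lesssim d^{-\gamma}J_{\log}^{\,\nu}$, and so $\sigma_d(t)\lesssim d^{-\gamma}t^\nu$.

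Conversely, the pair $(1,0)$ and $(1-t,t)$ has $J_{\log}\le t$ by (F3). Its Jensen gap is positive and continuous in $t\in(0,1]$, and it is asymptotic to $(2^{-\nu}-\frac12)\,t^\nu/(\nu|\gamma|)$ as $t\downarrow0$. So the gap is $\gtrsim t^\nu$. Splitting each of the two classes into $k=\lfloor d/2\rfloor$ equal parts preserves $J_{\log}$ and multiplies $J$ by $k^{-\gamma}$. Therefore $\sigma_d(t)\gtrsim d^{-\gamma}t^\nu$. □
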